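\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bcirc}{bcirc}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}\newcommand{\mU}{\mathbf{U}}
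\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}\newcommand{\mPi}{\mathbf{\Pi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Worst-Case Error of Randomized Kaczmarz\\ for Tensor Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor randomized Kaczmarz method solves a linear system under the t-product while reading one row slice at a time. Ma and Molitor bounded its mean squared error using the smallest eigenvalue of the expected projection. Here, we replace their bound by the exact worst case for every spectrum of the expected projection, every choice of singular values of the initial error, and every number of iterations. We then go beyond the mean. In each Fourier slice, every symmetric, convex, nondecreasing function of the squared singular values of the error is dominated in expectation by its value for a coupon collector, whose coupon probabilities are the eigenvalues of the expected projection. This bound is attained when the number of iterations is Poisson, and it holds with an extra factor of two when that number is fixed. Consequences include exponential tail bounds and guarantees for all right-hand sides at once.
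\end{abstract}

\section{Introduction}
Videos, color images and multichannel signals are naturally stored as three-way arrays. The t-product of Kilmer and Martin \cite{KM} lets such arrays act on one another as matrices do, so that linear inverse problems can be posed without flattening the data. These problems are often too large to be held in memory. For this setting, Ma and Molitor \cite{MM} introduced the tensor randomized Kaczmarz method (TRK) and proved that it converges linearly in expectation.

Their guarantee describes the system by one eigenvalue and the initial error by one norm. In effect, it allows the whole error to lie along the slowest direction of the system. A tensor error, however, has many lateral slices and many frequencies, and it can lie along one direction only in degenerate cases. One would like to charge each singular value of the error its own rate. The difficulty is that the projections do not commute, so that every iteration moves some error from fast directions into slow ones.

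In this work, we show that this transfer never makes the worst case worse. Among all systems with a given spectrum, the slowest are those whose projections commute, and on those systems TRK is a coupon collector.

\subsection{Randomized Kaczmarz}
For a consistent matrix system $\mA x=b$, the randomized Kaczmarz method (MRK) multiplies the error at each iteration by $\mI-\mP$, where $\mP$ is the orthogonal projection associated with a random row. Let $\lambda_1\le\dots\le\lambda_\ell$ be the eigenvalues of $\E\mP$. The mean squared error contracts by a factor of at most $1-\lambda_1$ per iteration \cite{SV,GR}.

Several refinements are known. Steinerberger \cite{St} showed that the components of the \emph{expected} error decay as $(1-\lambda_j)^t$, which bounds the mean squared error from below. Agaskar, Wang and Lu \cite{AWL} gave an exact formula for the mean squared error. It involves powers of an $\ell^2\times\ell^2$ matrix of fourth moments and is not a function of the $\lambda_j$. Faster initial decay has been proved under assumptions on the position of the initial error relative to the eigenvectors \cite{JJL,BBG}, and Derezi\'nski and Dong \cite{DD} recently proved an $O(1/t)$ rate for the expected squared residual. Beyond the mean, Huang, Niles-Weed, Tropp and Ward \cite{HNTW} bounded the spectral norm of a product of random contractions, and Anderson et al.\ \cite{ACHLR} derived variance and concentration bounds for the error. The works \cite{St,HNTW,ACHLR} are the closest to ours in the matrix setting.

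\subsection{Tensor linear systems}
We consider a consistent system
\begin{equation}\label{eq:sys}
\cA\cX=\cB,\qquad \cA\in\C^{m\times\ell\times n},\quad \cX\in\C^{\ell\times p\times n},\quad \cB\in\C^{m\times p\times n},
\end{equation}
with a solution $\cX^\star$. Let $\cP_i$ be the projection tensor associated with the $i$th row slice of $\cA$. The main theorem of \cite{MM} states that the TRK iterates satisfy
\begin{equation}\label{eq:MM}
\E\norm{\cX^t-\cX^\star}_F^2\le(1-\mu)^t\norm{\cX^0-\cX^\star}_F^2,
\qquad \mu=\sigma_{\min}\big(\E\bcirc(\cP_i)\big).
\end{equation}
Later work has mostly changed the method or the model. Examples are general sketches and adaptive sampling \cite{TYZL}, residual-based updates with momentum \cite{JSY}, Gearhart--Koshy acceleration \cite{WSHX}, and noisy measurement tensors \cite{LC}. We keep the method and the hypotheses of \cite{MM} and strengthen the conclusion.

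\subsection{Contributions}
In the $k$th Fourier slice, let $\lambda_{1,k}\le\dots\le\lambda_{\ell,k}$ be the eigenvalues of the expected projection, and let $s_{1,k}\ge\dots\ge s_{\ell,k}$ be the squared singular values of the initial error. Theorem~\ref{thm:mean} improves \eqref{eq:MM} to
\[
\E\norm{\cX^t-\cX^\star}_F^2\le\frac1n\sum_{k,j}(1-\lambda_{j,k})^t\,s_{j,k}.
\]
Equality is attained for every choice of the $\lambda_{j,k}$ and $s_{j,k}$.

Our main result, Theorem~\ref{thm:main}, controls the distribution of the error. After a Poisson number of iterations with mean $\tau$, the squared singular values of the $k$th slice of the error are dominated, for all symmetric, convex, nondecreasing test functions, by
\[
(s_{1,k}\xi_1,\dots,s_{\ell,k}\xi_\ell),\qquad \xi_j\sim\text{Bernoulli}(e^{-\tau\lambda_{j,k}})\ \text{independent}.
\]
This is again attained for every spectrum. The proof replaces the random projections by a gradient flow interrupted by reflections. To our knowledge, both results are new even for MRK with several right-hand sides, which is the case $n=1$.

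Two limitations should be noted. First, the equality cases show that the asymptotic contraction coefficient $1-\mu$ cannot be lowered using the spectrum alone. The gains are in the error at finite times and in its tails, and Section~\ref{sec:examples} shows that they can be arbitrarily large. Second, for a general test function and a general spectrum, we prove the exact comparison only at Poisson times. At a fixed time we pay either a factor of two or a shift of order $\sqrt t$ iterations with a small additive term.

\section{Background and notation}
This section fixes notation and collects the standard results that we use on tensors and on majorization.

\subsection{Notation}
Tensors are calligraphic and matrices are bold. Row slices $\cA_{i::}$ are indexed by $i$, frontal slices by $k\in\{0,\dots,n-1\}$, and iterations by $t$. We write $[a]=\{1,\dots,a\}$ and use the convention $0^0=1$. The submatrix of $\mM$ with rows $T$ and columns $T'$ is $\mM_{T,T'}$, and $\mM_T=\mM_{T,T}$. The empty minor equals one. The spectral norm is $\norm{\cdot}$ and the positive semidefinite order is $\preceq$.

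For $x\in\R^\ell_+$, the vector $x^\downarrow$ is its nonincreasing rearrangement, and $x[T]$ is obtained by setting the entries outside $T\subseteq[\ell]$ to zero. The sum of the $r$ largest entries of $x$ is $\kappa_r(x)$. For a Hermitian matrix, $\kappa_r$ is the sum of the $r$ largest eigenvalues. For a matrix $\mE$ with $\ell$ rows, $s(\mE)\in\R_+^\ell$ lists the eigenvalues of $\mE\mE^*$ in nonincreasing order. These are the \emph{squared} singular values of $\mE$, padded with zeros if necessary.

\subsection{Tensor linear algebra}
For a tensor $\cM$ with $n$ frontal slices, define the Fourier slices
\[
\widehat\mM_k=\sum_{a=0}^{n-1}e^{-2\pi\mathrm{i}ak/n}\,\cM_{::a}.
\]
The following description of the t-product may be taken as its definition.

\begin{fact}[\cite{KM}]\label{fact:fourier}
The t-product, the conjugate transpose and the inverse act on each Fourier slice as the corresponding matrix operations. Every Fourier slice of the identity tensor $\cI$ is $\mI$. If the slices are square, the block circulant matrix $\bcirc(\cM)$ is unitarily similar to the block diagonal matrix with blocks $\widehat\mM_k$.
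\end{fact}

Parseval's identity gives
\begin{equation}\label{eq:parseval}
\norm{\cM}_F^2=\frac1n\sum_k\|\widehat\mM_k\|_F^2 .
\end{equation}
The spectral norm of a tensor is $\norm{\cM}=\max_k\|\widehat\mM_k\|$. It is the operator norm of $\cX\mapsto\cM\cX$ with respect to the Frobenius norm.

\subsection{Majorization}
\begin{definition}
A function $f:\R_+^\ell\to\R_+$ is \emph{admissible} if it is convex, nondecreasing in each coordinate, and invariant under permutations of the coordinates.
\end{definition}
For example, $\norm{\mE}^2$, $\norm{\mE}_F^{q}$ for $q\ge2$, and $\exp(\theta\norm{\mE}_F^2)$ for $\theta\ge0$ are admissible functions of $s(\mE)$.

\begin{fact}[see \cite{MOA}]\label{fact:maj}
\begin{enumerate}
\item[(i)] If $x,y\in\R^\ell_+$ and $\kappa_r(x)\le\kappa_r(y)$ for all $r$, then $f(x)\le f(y)$ for every admissible $f$.
\item[(ii)] (Ky Fan) For Hermitian $\mX$, $\kappa_r(\mX)$ is the maximum of $\tr(\mPi\mX)$ over orthogonal projections $\mPi$ of rank $r$. In particular, $\kappa_r$ is subadditive.
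\item[(iii)] (Horn) For $\ell\times\ell$ matrices, $\prod_{j\le r}s_j(\mX\mY)\le\prod_{j\le r}s_j(\mX)s_j(\mY)$ for all $r$, with equality for $r=\ell$.
\end{enumerate}
\end{fact}

\section{Tensor randomized Kaczmarz}
Starting from a fixed $\cX^0$, TRK draws indices $i_0,i_1,\dots$ independently from a fixed distribution on the row slices and sets
\begin{equation}\label{eq:trk}
\cX^{t+1}=\cX^t-\cA_{i_t::}^*(\cA_{i_t::}\cA_{i_t::}^*)^{-1}(\cA_{i_t::}\cX^t-\cB_{i_t::}).
\end{equation}
As in \cite{MM}, the following assumption is in force throughout.

\begin{assumption}\label{ass}
Every tube $\cA_{i::}\cA_{i::}^*$ is invertible. Equivalently, no Fourier slice $\widehat\mA_k$ has a zero row.
\end{assumption}

Let $\cE^t=\cX^t-\cX^\star$ and $\cP_i=\cA_{i::}^*(\cA_{i::}\cA_{i::}^*)^{-1}\cA_{i::}$. Subtracting $\cX^\star$ from \eqref{eq:trk} gives
\begin{equation}\label{eq:Z}
\cE^t=\cZ^t\cE^0,\qquad \cZ^t=(\cI-\cP_{i_{t-1}})\cdots(\cI-\cP_{i_0}).
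\end{equation}
By Fact~\ref{fact:fourier}, the $k$th Fourier slice of $\cP_i$ is an orthogonal projection $\mP_{i,k}$ of rank one. Define
\[
\mW_k=\E\,\mP_{i,k},\qquad s_k=(s_{1,k},\dots,s_{\ell,k})=s(\widehat\mE^0_k),
\]
and let $\lambda_k=(\lambda_{1,k},\dots,\lambda_{\ell,k})$ list the eigenvalues of $\mW_k$ in \emph{nondecreasing} order. Then $\mu=\min_k\lambda_{1,k}$. Since $\tr\mW_k=1$, each $\lambda_k$ is a probability vector.

In proofs that concern one slice, we drop the index $k$. We then write $\mP$ for the random projection, $\mQ=\mI-\mP$, $\mZ_t=\widehat\mZ^t_k$ and $\mE_t=\widehat\mE^t_k=\mZ_t\mE_0$, and we write $\lambda_j$ and $s_j$ for $\lambda_{j,k}$ and $s_{j,k}$.

\begin{definition}
Let $\lambda\in\R_+^\ell$ satisfy $\sum_j\lambda_j\le1$. A \emph{coupon collector} makes independent draws. Each draw yields type $j$ with probability $\lambda_j$, and nothing with the remaining probability. We write $C_t(\lambda)\subseteq[\ell]$ for the set of types still missing after $t$ draws.
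\end{definition}

The next lemma constructs the systems that will turn out to be extremal. We call them \emph{diagonal systems}.

\begin{lemma}\label{lem:diag}
For each $k$, prescribe a nondecreasing probability vector $\lambda_k\in\R_+^\ell$ and a nonincreasing vector $s_k\in\R^\ell_+$ with at most $p$ nonzero entries. There are a system \eqref{eq:sys}, a sampling distribution and an initial iterate with these data such that, for all $k$ and $t$, the vector $s(\widehat\mE_k^t)$ has the distribution of $s_k[C_t(\lambda_k)]^\downarrow$.
\end{lemma}

\begin{proof}
Index the row slices by tuples $(j_0,\dots,j_{n-1})\in[\ell]^n$, and let the $k$th Fourier slice of such a row be the coordinate vector $e_{j_k}^*$. Sample from any distribution under which $j_k$ has law $\lambda_k$ for each $k$. Then $\mW_k=\diag(\lambda_k)$. Take $\cB=0$ and $\cX^\star=0$, and let $\widehat\mX_k^0$ be the $\ell\times p$ diagonal matrix with entries $\sqrt{s_{j,k}}$. An iteration sets row $j_k$ of the $k$th slice to zero and leaves the other rows unchanged.
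\end{proof}

\section{Convergence}
We first determine the worst mean squared error. The bound pairs the largest singular value of the initial error with the slowest rate, the second largest with the second slowest, and so on.

\begin{theorem}\label{thm:mean}
Let $\cX^t$ be given by \eqref{eq:trk}, with indices sampled independently from any fixed distribution. For every $t\ge0$,
\begin{equation}\label{eq:mean}
\E\norm{\cX^t-\cX^\star}_F^2\le\frac1n\sum_{k=0}^{n-1}\sum_{j=1}^\ell(1-\lambda_{j,k})^t\,s_{j,k}.
\end{equation}
More generally, if $\phi:\R_+\to\R_+$ is convex and nondecreasing with $\phi(0)=0$, then for each $k$,
\begin{equation}\label{eq:trace}
\E\sum_{j=1}^\ell\phi\big(s_j(\widehat\mE^t_k)\big)\le\sum_{j=1}^\ell(1-\lambda_{j,k})^t\,\phi(s_{j,k}).
\end{equation}
For the diagonal systems, both bounds are equalities for all $t$ and $k$.
\end{theorem}

The proof has three steps. We bound one iteration against pairs of projections, extend this bound to positive semidefinite matrices, and iterate. The one-step inequality is a form of the majorization theorem of Bapat and Sunder \cite{BS}. The special case $\mX=\mI$ of \eqref{eq:iter} below can also be read off from Buchholz's trace inequality for pairings \cite{Bu}.

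\begin{proof}
Fix $k$. Let $\Phi(\mX)=\E[\mQ\mX\mQ]$ and $q_j=1-\lambda_j$, so that $q_1\ge\dots\ge q_\ell\ge0$ are the eigenvalues of $\E\mQ$. By independence, $\E[\mZ_t\mX\mZ_t^*]=\Phi^t(\mX)$.

Suppose that $\mX$ and $\mY$ are orthogonal projections of ranks $a$ and $b$. Since $\mQ\mX\mQ\preceq\mQ$, we have $\tr(\mY\mQ\mX\mQ)\le\tr(\mY\mQ)$. By symmetry, the same trace is at most $\tr(\mX\mQ)$. Taking expectations and using Fact~\ref{fact:maj}(ii),
\[
\tr\big(\mY\Phi(\mX)\big)\le\sum_{j\le\min(a,b)}q_j .
\]
Now let $\mX,\mY\succeq0$ have nonincreasing eigenvalues $x_j$ and $y_j$, and set $x_{\ell+1}=y_{\ell+1}=0$. The matrix $\mX$ is a combination of projections of ranks $a=1,\dots,\ell$ with weights $x_a-x_{a+1}\ge0$, and similarly for $\mY$. Hence
\begin{equation}\label{eq:onestep}
\tr\big(\mY\Phi(\mX)\big)\le\sum_{a,b}(x_a-x_{a+1})(y_b-y_{b+1})\sum_{j\le\min(a,b)}q_j=\sum_jq_jx_jy_j .
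\end{equation}

We claim that for all $\mX\succeq0$,
\begin{equation}\label{eq:iter}
\tr\Phi^t(\mX)\le\sum_jq_j^t\,x_j .
\end{equation}
This is clear for $t=0$. Assume it for $t$. Order an orthonormal eigenbasis of $\Phi(\mX)$ by nonincreasing eigenvalue, and let $\mY$ have eigenvalue $q_j^t$ on the $j$th vector. The induction hypothesis applied to $\Phi(\mX)$ reads $\tr\Phi^{t+1}(\mX)\le\tr(\mY\Phi(\mX))$. By \eqref{eq:onestep}, this is at most $\sum_jq_j^{t+1}x_j$, which proves the claim.

Finally, let $\mS=\mE_0\mE_0^*$. For a unit vector $v$ we have $\norm{\mZ_t^*v}\le1$. Expanding $\mZ_t^*v$ in an eigenbasis of $\mS$, Jensen's inequality and $\phi(0)=0$ give
\[
\phi(v^*\mZ_t\mS\mZ_t^*v)\le v^*\mZ_t\phi(\mS)\mZ_t^*v .
\]
Summing over an orthonormal eigenbasis of $\mZ_t\mS\mZ_t^*$ and taking expectations bounds the left side of \eqref{eq:trace} by $\tr\Phi^t(\phi(\mS))$. Thus \eqref{eq:trace} follows from \eqref{eq:iter}. The choice $\phi(x)=x$ and \eqref{eq:parseval} give \eqref{eq:mean}. Equality for diagonal systems follows from Lemma~\ref{lem:diag}, because $\Prob(j\in C_t(\lambda))=(1-\lambda_j)^t$.
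\end{proof}

Since $\frac1n\sum_{k,j}s_{j,k}=\norm{\cE^0}_F^2$, the bound \eqref{eq:mean} implies \eqref{eq:MM}. For $t\ge1$ it is strictly smaller, unless $\lambda_{j,k}=\mu$ whenever $s_{j,k}>0$. When $p=1$, it is the classical bound applied to each frequency separately.

\begin{remark}
Under uniform sampling, $\mW_k\succeq\widehat\mA_k^*\widehat\mA_k/(m\beta_k)$, where $\beta_k$ is the largest squared row norm of $\widehat\mA_k$. One may therefore replace $\lambda_{j,k}$ in \eqref{eq:mean} by the $j$th smallest eigenvalue of $\widehat\mA_k^*\widehat\mA_k/(m\beta_k)$. The explicit Fourier-domain guarantee of \cite{MM} results from replacing all of these numbers by their minimum.
\end{remark}

\begin{remark}\label{rem:lower}
On \emph{every} system, \eqref{eq:mean} is accurate up to a factor of two in the number of iterations. Indeed, $\E\mZ_t=(\mI-\mW)^t$, as in \cite{St}, so $\E\norm{\mE_t}_F^2\ge\norm{(\mI-\mW)^t\mE_0}_F^2$. If the $j$th left singular vector of $\widehat\mE_k^0$ is the $j$th eigenvector of $\mW_k$ for all $j$ and $k$, this gives
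\[
\E\norm{\cE^t}_F^2\ge\frac1n\sum_{k,j}(1-\lambda_{j,k})^{2t}s_{j,k}.
\]
\end{remark}

\section{Analysis of the error distribution in the Fourier domain}
Theorem~\ref{thm:mean} treats error measures that are sums over the singular values. The spectral norm and the higher moments of the Frobenius norm are not of this form, and they depend on how the singular values decay jointly. In this section we show that diagonal systems are extremal for these measures too. The argument relies on the fact that each $\mP_{i,k}$ has rank one.

\subsection{Notation and preliminary facts}
We use the following standard properties of determinantal random sets. Existence and parts (i) and (ii) can be found in \cite{KT}. Part (iii) is due to Lyons \cite{Ly} for commuting matrices and to Borcea, Br\"and\'en and Liggett \cite{BBL} in general. It is needed only for Theorem~\ref{thm:main}(c).

\begin{fact}\label{fact:dpp}
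For every $\ell\times\ell$ Hermitian matrix with $0\preceq\mM\preceq\mI$, there is a random set $J_\mM\subseteq[\ell]$ with $\Prob(T\subseteq J_\mM)=\det\mM_T$ for all $T\subseteq[\ell]$. It has the following properties.
\begin{enumerate}
\item[(i)] The count $|J_\mM\cap[a]|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $\mM_{[a]}$.
\item[(ii)] If $\mM\prec\mI$ and $\mL=\mM(\mI-\mM)^{-1}$, then $\Prob(J_\mM=T)=\det\mL_T/\det(\mI+\mL)$.
\item[(iii)] If $0\preceq\mM'\preceq\mM$, then $\E g(J_{\mM'})\le\E g(J_\mM)$ for every set function $g$ that is nondecreasing under inclusion.
\end{enumerate}
\end{fact}

If $\mM$ is diagonal, then $J_\mM$ contains each $j$ independently with probability $\mM_{jj}$. By M\"obius inversion, every real function $g$ on the subsets of $[\ell]$ can be written uniquely as $g(J)=\sum_{T\subseteq J}c_T$. We define the polynomial
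\begin{equation}\label{eq:G}
G_g(\mX)=\sum_{T\subseteq[\ell]}c_T\det\mX_T ,
\end{equation}
which satisfies $G_g(\mM)=\E g(J_\mM)$ whenever $0\preceq\mM\preceq\mI$. Multilinearity of the determinant gives the next fact.

\begin{fact}\label{fact:affine}
If $\mY$ has rank at most one, then every minor of $\mX+\alpha\mY$ is an affine function of $\alpha$.
\end{fact}

For the rest of this subsection, fix an admissible $f$ and a nonincreasing $s\in\R_+^\ell$, and put
\begin{equation}\label{eq:g}
g(T)=f(s[T]).
\end{equation}
The first lemma bounds $f$ by a linear combination of minors. The bound loses nothing when $\mZ$ is a coordinate projection.

\begin{lemma}\label{lem:majorant}
Let $\mE\mE^*=\diag(s)$, and let $\mZ\in\C^{\ell\times\ell}$ satisfy $\norm{\mZ}\le1$. Then $f(s(\mZ\mE))\le G_g(\mZ^*\mZ)$.
\end{lemma}

\begin{proof}
Let $\mM=\mZ^*\mZ$ and $J=J_\mM$, and let $\mPi_a$ project onto the first $a$ coordinates. The nonzero eigenvalues of $\mZ\mPi_a\mZ^*$ are those of $\mM_{[a]}$. In Fact~\ref{fact:dpp}(i), keep only the $\min(r,a)$ Bernoulli variables with the largest means. Their sum is at most $r$ and at most the full sum. Therefore
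\[
\kappa_r(\mZ\mPi_a\mZ^*)\le\E\min\big(r,|J\cap[a]|\big).
\]
With $s_{\ell+1}=0$, we have $\diag(s)=\sum_a(s_a-s_{a+1})\mPi_a$. By subadditivity,
\[
\kappa_r\big(s(\mZ\mE)\big)\le\E\sum_{a=1}^\ell(s_a-s_{a+1})\min\big(r,|J\cap[a]|\big).
\]
The inner sum equals the sum of $s_j$ over the $\min(r,|J|)$ smallest elements $j$ of $J$, which is $\kappa_r(s[J])$. The right side is thus $\kappa_r(\E[s[J]^\downarrow])$. Fact~\ref{fact:maj}(i) and Jensen's inequality give
\[
f(s(\mZ\mE))\le f\big(\E[s[J]^\downarrow]\big)\le\E f(s[J])=G_g(\mM).\qedhere
\]
\end{proof}

The second lemma identifies where $G_g$ is largest. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:rearr}
Let $0\le y_1\le\dots\le y_\ell$, and let $\mM$ be Hermitian with eigenvalues $e^{-x_1}\ge\dots\ge e^{-x_\ell}$. Suppose that $\sum_{j\le r}x_j\ge\sum_{j\le r}y_j$ for all $r$, with equality for $r=\ell$. Then
\[
G_g(\mM)\le G_g\big(\diag(e^{-y_1},\dots,e^{-y_\ell})\big).
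\]
\end{lemma}

\subsection{Equivalence of TRK and a gradient flow with reflections}
Lemma~\ref{lem:rearr} does not apply to $\mZ_t^*\mZ_t$, whose eigenvalues obey no useful deterministic bound. We now construct a second random matrix that has the same expected minors and does obey such a bound.

Fix a slice and a time $\tau\ge0$. Let $\tau_1<\dots<\tau_\nu$ be the points in $[0,\tau]$ of a Poisson process of rate $1/4$. Independently, let $\mR_1,\mR_2,\dots$ be independent copies of the reflection $\mR=\mI-2\mP$. Define
\begin{equation}\label{eq:Y}
\mY_\tau=e^{-(\tau-\tau_\nu)\mW/2}\,\mR_\nu\cdots\mR_2\,e^{-(\tau_2-\tau_1)\mW/2}\,\mR_1\,e^{-\tau_1\mW/2},
\end{equation}
with $\mY_\tau=e^{-\tau\mW/2}$ if $\nu=0$. The construction is modeled on the familiar splitting of a quantum channel into loss and dephasing, but the proof is elementary.

\begin{lemma}\label{lem:flow}
Let $N$ be Poisson with mean $\tau$ and independent of the row indices. For every linear combination $H$ of minors,
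\[
\E H(\mZ_N^*\mZ_N)=\E H(\mY_\tau^*\mY_\tau).
\]
\end{lemma}

\begin{proof}
Let $\mathsf H$ be the finite-dimensional space of functions on $\C^{\ell\times\ell}$ spanned by the minors of all orders. For $\mV\in\C^{\ell\times\ell}$, set $(\Gamma(\mV)H)(\mX)=H(\mV^*\mX\mV)$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\det(\mV^*\mX\mV)_{T,T'}=\sum_{A,A'}\overline{\det\mV_{A,T}}\;\det\mX_{A,A'}\;\det\mV_{A',T'} ,
\end{equation}
where all four sets have the same size. Thus $\Gamma(\mV)$ is a linear operator on $\mathsf H$ that depends smoothly on $\mV$. From the definition, $\Gamma(\mV_1\mV_2)=\Gamma(\mV_1)\Gamma(\mV_2)$ and $\Gamma(\mI)=\id$. Let $\Gamma'$ denote the real-linear derivative of $\Gamma$ at $\mI$.

By Fact~\ref{fact:affine} and \eqref{eq:CB}, $\psi(\alpha)=\Gamma(\mI-\alpha\mP)$ is a polynomial of degree at most two in $\alpha\in\R$. Every such polynomial satisfies
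\[
\psi(1)-\psi(0)=\tfrac12\psi'(0)+\tfrac14\big(\psi(2)-\psi(0)\big),
\]
as one checks on $1$, $\alpha$ and $\alpha^2$. Here $\psi'(0)=\Gamma'(-\mP)$. Taking expectations,
\begin{equation}\label{eq:split}
\E\Gamma(\mQ)-\id=D+\tfrac14(K-\id),\qquad D=\Gamma'(-\mW/2),\quad K=\E\Gamma(\mR).
\end{equation}

By independence, $\E\Gamma(\mZ_t)=(\E\Gamma(\mQ))^t$. Averaging over $N$, inserting \eqref{eq:split}, and expanding the exponential by Duhamel's formula gives
\begin{align*}
\E\Gamma(\mZ_N)&=e^{\tau(\E\Gamma(\mQ)-\id)}=e^{-\tau/4}\,e^{\tau(D+K/4)}\\
&=e^{-\tau/4}\sum_{\nu\ge0}4^{-\nu}\int_{0<\tau_1<\dots<\tau_\nu<\tau}e^{(\tau-\tau_\nu)D}K\cdots Ke^{\tau_1D}\,d\tau_1\cdots d\tau_\nu .
\end{align*}
The map $h\mapsto\Gamma(e^{-h\mW/2})$ is a one-parameter group with generator $D$, so it equals $e^{hD}$. Also, $e^{-\tau/4}4^{-\nu}$ is the density of the configuration $(\tau_1,\dots,\tau_\nu)$ of the Poisson process. The last expression is therefore $\E\Gamma(\mY_\tau)$. Applying both operators to $H$ and evaluating at $\mX=\mI$ proves the lemma.
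\end{proof}

\subsection{A guarantee for every admissible error measure}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\cX^t$ be given by \eqref{eq:trk}, with indices sampled independently from any fixed distribution. Fix a Fourier slice $k$ and an admissible $f$, and write
\[
F(t)=\E f\big(s(\widehat\mE_k^t)\big),\qquad F_\lambda(t)=\E f\big(s_k[C_t(\lambda)]\big).
\]
For $\tau\ge0$, let $\xi^\tau_1,\dots,\xi^\tau_\ell$ be independent Bernoulli variables with $\E\xi_j^\tau=e^{-\tau\lambda_{j,k}}$.
\begin{enumerate}
\item[(a)] If $N$ is Poisson with mean $\tau$, then
\[
\E F(N)\le\E F_{\lambda_k}(N)=\E f(s_{1,k}\xi^\tau_1,\dots,s_{\ell,k}\xi^\tau_\ell).
\]
\item[(b)] For every integer $t\ge0$,
\[
F(t)\le2\,\E f(s_{1,k}\xi^t_1,\dots,s_{\ell,k}\xi^t_\ell),
\]
and for all integers $1\le a\le t$,
\[
F(t+a)\le F_{\lambda_k}(t-a)+2e^{-a^2/(3t)}F(0).
\]
\item[(c)] For every integer $t\ge0$, we have $F(t)\le F_{(\lambda_{1,k},\dots,\lambda_{1,k})}(t)$.
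\end{enumerate}
The diagonal systems attain equality in (a) for all $k$, $f$ and $\tau$. They attain equality in (c) if $\lambda_{j,k}=\lambda_{1,k}$ whenever $s_{j,k}>0$.
\end{theorem}

For part (a), we bound $f$ by minors, pass to the flow \eqref{eq:Y}, and use the fact that reflections are unitary. Part (b) follows by a standard de-Poissonization argument (compare \cite[Chapter 5]{MU}). Part (c) is proved by induction on $t$.

\begin{proof}
A unitary change of basis in $\C^\ell$ preserves $\lambda$ and $s(\mE_t)$, and it takes rank-one orthogonal projections to rank-one orthogonal projections. We may thus assume that $\mE_0\mE_0^*=\diag(s)$. Let $g$ be as in \eqref{eq:g} and let $\mM_t=\mZ_t^*\mZ_t$. By Lemma~\ref{lem:majorant},
\begin{equation}\label{eq:FG}
F(t)\le\E G_g(\mM_t)\quad\text{for all }t.
\end{equation}

\emph{Part (a).} By \eqref{eq:FG} and Lemma~\ref{lem:flow}, $\E F(N)\le\E G_g(\mY_\tau^*\mY_\tau)$. The matrix $\mY_\tau$ is invertible, so we may write $s_j(\mY_\tau)=e^{-x_j}$. The reflections in \eqref{eq:Y} are unitary, $s_j(e^{-h\mW/2})=e^{-h\lambda_j}$, and the time increments sum to $\tau$. Fact~\ref{fact:maj}(iii) therefore gives, for every realization,
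\[
\sum_{j\le r}x_j\ge\tau\sum_{j\le r}\lambda_j\quad\text{for all }r,\qquad\text{with equality for }r=\ell.
\]
Lemma~\ref{lem:rearr} with $y=\tau\lambda$ now shows that
\[
G_g(\mY_\tau^*\mY_\tau)\le G_g\big(\diag(e^{-\tau\lambda_1},\dots,e^{-\tau\lambda_\ell})\big)=\E f(s_1\xi_1^\tau,\dots,s_\ell\xi_\ell^\tau).
\]
After $N$ draws, the collector holds independent Poisson numbers of coupons of each type, with means $\tau\lambda_j$. Hence the right side equals $\E F_\lambda(N)$.

\emph{Part (b).} Multiplication by an orthogonal projection does not increase any singular value. Thus $F$ is nonnegative and nonincreasing. So is $F_\lambda$, and $F_\lambda(0)=F(0)$. Take $\tau=t$. For an integer mean, $\Prob(N\le t)\ge1/2$ \cite{Te}. Hence $\E F(N)\ge F(t)/2$, and the first bound follows from (a). Next,
\begin{align*}
F(t+a)-F(0)\,\Prob(N>t+a)&\le\E F(N)\le\E F_\lambda(N)\\
&\le F_\lambda(t-a)+F(0)\,\Prob(N<t-a).
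\end{align*}
The Chernoff bound $\Prob(|N-t|>a)\le2e^{-a^2/(3t)}$, valid for $a\le t$, gives the second bound.

\emph{Part (c).} For a set function $h$, define
\[
(\Lambda h)(J)=(1-\ell\lambda_1)h(J)+\lambda_1\sum_{j=1}^\ell h(J\setminus\{j\}).
\]
This is the transition operator of the collector with probabilities $(\lambda_1,\dots,\lambda_1)$. Since $\ell\lambda_1\le1$, it preserves the class of functions that are nondecreasing under inclusion. We claim that every $h$ in this class satisfies
\begin{equation}\label{eq:step}
\E[G_h(\mM_{t+1})\mid\mZ_t]\le G_{\Lambda h}(\mM_t).
\end{equation}
Fix $\mZ_t$. For Hermitian $\mX$, let $\Delta(\mX)$ be the derivative of $G_h$ at $\mM_t$ in the direction $\mZ_t^*\mX\mZ_t$. It is linear in $\mX$. For any rank-one orthogonal projection $\mPi$, Facts~\ref{fact:affine} and~\ref{fact:dpp}(iii) give
\[
\Delta(\mPi)=G_h(\mM_t)-G_h\big(\mZ_t^*(\mI-\mPi)\mZ_t\big)\ge0 .
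\]
Thus $\Delta$ is nonnegative on positive semidefinite matrices. Since $\mM_{t+1}=\mZ_t^*(\mI-\mP)\mZ_t$ for a fresh copy of $\mP$, the left side of \eqref{eq:step} equals
\[
G_h(\mM_t)-\Delta(\mW)\le G_h(\mM_t)-\lambda_1\Delta(\mI).
\]
Write $h(J)=\sum_{T\subseteq J}c_T$. Minors are homogeneous, so $\Delta(\mI)=\sum_T|T|\,c_T\det(\mM_t)_T$. On the other hand, $(\Lambda h)(J)=\sum_{T\subseteq J}(1-\lambda_1|T|)c_T$. This proves \eqref{eq:step}. Iterating it and using \eqref{eq:FG},
\[
F(t)\le G_{\Lambda^tg}(\mI)=(\Lambda^tg)([\ell])=F_{(\lambda_1,\dots,\lambda_1)}(t).
\]

For diagonal systems, $F=F_{\lambda_k}$ by Lemma~\ref{lem:diag}. Moreover, $F_\lambda$ depends only on those $\lambda_j$ with $s_j>0$. This gives both equality statements.
\end{proof}

\begin{remark}
Part (c) uses only the smallest eigenvalue of each slice, as \eqref{eq:MM} does. If $p<\ell$, it is the best possible bound in terms of $\lambda_{1,k}$ and $s_k$, for every $f$ and every fixed $t$. To see this, take a diagonal system in which the first $\ell-1$ eigenvalues are equal.
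\end{remark}

\section{Applications and examples}\label{sec:examples}
In this section we compare the new guarantees with earlier ones. We consider tail probabilities first, then bounds that hold for all right-hand sides at once, and finally random signals.

\subsection{Concentration of the error}
Markov's inequality applied to \eqref{eq:MM} gives a tail of order $1/x$, and Chebyshev's inequality applied to a variance bound, as in \cite{ACHLR}, gives order $1/x^2$. Theorem~\ref{thm:main} gives a Poisson tail whose scale is the \emph{spectral} norm of the initial error.

\begin{corollary}\label{cor:tail}
Let $\cE^0\ne0$ and $v_t=\frac1n\sum_{k,j}e^{-t\lambda_{j,k}}s_{j,k}$. For $x\ge v_t$,
\[
\Prob\big(\norm{\cE^t}_F^2\ge x\big)\le2\exp\left(-\frac{x\log(x/v_t)-x+v_t}{\norm{\cE^0}^2}\right).
\]
In particular, for $0<\delta<1$, with probability at least $1-\delta$,
\[
\norm{\cE^t}_F\le\sqrt{v_t}+\norm{\cE^0}\sqrt{\log(2/\delta)} .
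\]
\end{corollary}

\begin{proof}
Let $b=\norm{\cE^0}^2=\max_{j,k}s_{j,k}$ and $\theta\ge0$. Apply Theorem~\ref{thm:main}(b) to $f(z)=\exp(\theta\sum_jz_j/b)$. Since $e^{\theta u}-1\le(e^\theta-1)u$ for $u\in[0,1]$,
\begin{align*}
\E e^{\theta\|\widehat\mE^t_k\|_F^2/b}&\le2\prod_j\Big(1+e^{-t\lambda_{j,k}}(e^{\theta s_{j,k}/b}-1)\Big)\\
&\le2\exp\Big(\frac{e^\theta-1}{b}\sum_je^{-t\lambda_{j,k}}s_{j,k}\Big).
\end{align*}
By \eqref{eq:parseval} and H\"older's inequality, $\E e^{\theta\|\cE^t\|_F^2/b}$ is at most the geometric mean of these $n$ bounds, which is $2\exp((e^\theta-1)v_t/b)$. Markov's inequality with $e^\theta=x/v_t$ proves the first claim. The second follows from $x\log(x/v)-x+v\ge(\sqrt x-\sqrt v)^2$, which is the inequality $\log u\le u-1$ at $u=\sqrt{v/x}$.
\end{proof}

For example, suppose that $\mu>0$ and that each $\widehat\mE^0_k$ has $p$ orthonormal columns. Let $0<\epsilon<1$ and $t=\lceil\mu^{-1}\log(e^2/\epsilon)\rceil$. Then the relative squared error exceeds $\epsilon$ with probability at most $2e^{-\epsilon p}$. For small $\mu$, the bound obtained from \eqref{eq:MM} is about $e^{-2}$, regardless of $p$.

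\subsection{All right-hand sides at once}
By \eqref{eq:Z}, $\norm{\cZ^t}$ is the worst relative error over all consistent right-hand sides, including those chosen after the indices are drawn. The bound for random contractions in \cite[Section 7]{HNTW} gives $\E\norm{\cZ^t}\le(\ell n(1-\mu)^t)^{1/2}$. We replace $\ell n(1-\mu)^t$ by the smaller quantity
\[
w_t=\sum_{k,j}(1-\lambda_{j,k})^t .
\]

\begin{corollary}\label{cor:op}
We have $\E\norm{\cZ^t}^2\le\min(1,w_t)$, and for every spectrum some system has $\E\norm{\cZ^t}^2\ge\frac12\min(1,w_t)$ for all $t$. In each slice, for an independent Poisson variable $N$ with mean $\tau$,
\[
\E\|\widehat\mZ_k^N\|^2\le1-\prod_{j=1}^\ell\big(1-e^{-\tau\lambda_{j,k}}\big).
\]
Moreover, $\sum_{t\ge0}\E\|\widehat\mZ_k^t\|^2$ is at most the expected time needed to collect all coupons with probabilities $\lambda_k$. The last two bounds are attained.
\end{corollary}

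\begin{proof}
Take $p=\ell$ and $\cE^0=\cI$, so that all $s_{j,k}=1$. The first bound follows from $\norm{\cZ^t}\le1$, from $\norm{\cZ^t}^2\le\sum_k\|\widehat\mZ^t_k\|_F^2$, and from Theorem~\ref{thm:mean}.

For the lower bound, choose $j_0,\dots,j_{n-1}$ independently in Lemma~\ref{lem:diag}. Then $\norm{\cZ^t}^2$ is the indicator of $V>0$, where $V$ counts the pairs $(j,k)$ such that type $j$ is missing in slice $k$. The events counted by $V$ are independent across slices. Within a slice they are nonpositively correlated, since $1-\lambda_j-\lambda_{j'}\le(1-\lambda_j)(1-\lambda_{j'})$. Hence $\E V=w_t$ and $\E V^2\le w_t+w_t^2$. By Cauchy--Schwarz, $\Prob(V>0)\ge w_t/(1+w_t)\ge\frac12\min(1,w_t)$.

The bound at Poisson times is Theorem~\ref{thm:main}(a) with $f(z)=\max_jz_j$. Since $\int_0^\infty e^{-\tau}\tau^t/t!\,d\tau=1$, integrating (a) over $\tau$ gives $\sum_tF(t)\le\sum_t\Prob(C_t(\lambda_k)\ne\emptyset)$, which is the expected collection time. Diagonal systems give equality in both bounds.
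\end{proof}

For example, if $\lambda_{j,k}=j\mu$ with $\mu=2/(\ell(\ell+1))$, then $w_t\le n/(e^{\mu t}-1)$, and the dimensional factor $\ell$ disappears.

\subsection{Random signals}
The experiments in \cite{MM} use Gaussian signals. More generally, let $\cE^0$ be independent of the row indices and have uncorrelated, mean-zero entries with a common positive variance. Then $\E[\widehat\mE^0_k(\widehat\mE^0_k)^*]$ is the same multiple of $\mI$ for all $k$. The relative mean squared error is therefore $\frac1{\ell n}\sum_k\E\|\widehat\mZ_k^t\|_F^2$. Theorem~\ref{thm:mean} and Remark~\ref{rem:lower} give, for every system and every $p\ge1$,
\begin{equation}\label{eq:iso}
\frac{w_{2t}}{\ell n}\le\frac{\E\norm{\cE^t}_F^2}{\E\norm{\cE^0}_F^2}\le\frac{w_t}{\ell n}.
\end{equation}
The spectrum thus determines the number of iterations needed for any accuracy to within a factor of two.

To compare with \eqref{eq:MM}, let $\cA$ have independent standard complex Gaussian entries with $m=\ell$, sample uniformly, and let $\ell\to\infty$ with $n$ fixed. The Fourier slices are Gaussian matrices and their row norms concentrate, so the eigenvalue distribution of $\ell\mW_k$ converges to the Marchenko--Pastur law \cite{MP}. For $t=\lceil x\ell\rceil$ with fixed $x>0$, the upper bound in \eqref{eq:iso} converges in probability to
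\[
\frac1{2\pi}\int_0^4e^{-xy}\sqrt{\frac{4-y}{y}}\,dy\le\frac1{\sqrt{\pi x}} .
\]
A fixed relative accuracy is therefore reached in $O(\ell)$ iterations. Here $\mu$ is of order $\ell^{-3}$ \cite{Ed}, so \eqref{eq:MM} needs on the order of $\ell^3$ iterations to certify the same accuracy.

\section{Conclusion}
We have determined the worst mean squared error of TRK for every spectrum, every set of singular values of the initial error, and every number of iterations. At Poisson times, the same diagonal systems are worst for every admissible measure of the error in a Fourier slice. We do not know whether $F(t)\le F_{\lambda_k}(t)$ holds for every admissible $f$ at every fixed $t$. Theorem~\ref{thm:mean} and Theorem~\ref{thm:main}(c) settle two cases of this question, and Theorem~\ref{thm:main}(b) gives an approximate form in general. It would also be of interest to find the extremal joint behavior of the Fourier slices, and to treat sketch-and-project methods whose projections have higher rank.

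\appendix
\section{Proof of Lemma~\ref{lem:rearr}}\label{app}
Since $f$ is symmetric and nondecreasing and $s$ is nonincreasing, the function $g$ of \eqref{eq:g} has two properties.
\begin{enumerate}
\item[(G1)] If $T\subseteq T'$, then $g(T)\le g(T')$.
\item[(G2)] If there is a bijection $\pi:T'\to T$ with $j\le\pi(j)$ for all $j\in T'$, then $g(T)\le g(T')$.
\end{enumerate}
Note that $0\prec\mM\preceq\mI$, because $x_1\ge y_1\ge0$. The first step below uses Rutishauser's Cholesky iteration \cite{Ru}. The second adapts the comparison of heterogeneous exponential lifetimes due to Pledger and Proschan \cite{PP}.

\subsection{Reduction to diagonal matrices}
We show that $G_g(\mM)\le G_g(\mM')$ for some diagonal $\mM'$ with the same eigenvalues as $\mM$. There are finitely many such $\mM'$ and $G_g$ is continuous. Replacing $\mM$ by $(1-\epsilon)\mM$ and letting $\epsilon\to0$, we may assume that $\mM\prec\mI$.

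The map $\mM\mapsto\mL=\mM(\mI-\mM)^{-1}$ commutes with unitary conjugation, and $\det(\mI+\mL)$ is invariant under unitary conjugation. By Fact~\ref{fact:dpp}(ii), it suffices to show that
\[
H(\mL)=\sum_Tg(T)\det\mL_T
\]
attains its maximum over the unitary orbit of a positive definite matrix at a diagonal matrix.

The set of maximizers is compact. Choose a maximizer $\mL$ for which $\sum_jj\,\mL_{jj}$ is smallest. Write $\mL=\mU^*\mU$ with $\mU$ upper triangular, and let $\mL'=\mU\mU^*$, which lies in the same orbit. By the Cauchy--Binet formula,
\[
H(\mL')-H(\mL)=\sum_{|T'|=|T|}\big(g(T')-g(T)\big)\,|\det\mU_{T',T}|^2 .
\]
If $\det\mU_{T',T}\ne0$, then some bijection $\pi:T'\to T$ has $\mU_{j,\pi(j)}\ne0$, and hence $j\le\pi(j)$, for all $j\in T'$. By (G2), every term in the sum is nonnegative. Thus $\mL'$ is also a maximizer. By the choice of $\mL$,
\[
0\ge\sum_jj\,\mL_{jj}-\sum_jj\,\mL'_{jj}=\sum_{j<j'}(j'-j)\,|\mU_{jj'}|^2 .
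\]
So $\mU$ is diagonal, and so is $\mL$.

\subsection{Comparison of diagonal matrices}
For $z\in\R_+^\ell$, let $\Theta(z)=G_g(\diag(e^{-z_1},\dots,e^{-z_\ell}))$. This is $\E g(J)$, where $J$ contains each $j$ independently with probability $e^{-z_j}$. Fix $j<j'$ and let $J_0=J\setminus\{j,j'\}$. Conditioning on whether $j$ and $j'$ belong to $J$,
\[
\Theta(z)=c+ae^{-z_j}+be^{-z_{j'}}+de^{-z_j-z_{j'}},
\]
where $a,b,c,d$ do not depend on $z_j$ or $z_{j'}$, and
\[
a=\E[g(J_0\cup\{j\})-g(J_0)],\qquad b=\E[g(J_0\cup\{j'\})-g(J_0)].
\]
By (G1) and (G2), $a\ge b\ge0$. This has two consequences.

First, if $z_j>z_{j'}$, exchanging these two entries changes $\Theta$ by the amount $(a-b)(e^{-z_{j'}}-e^{-z_j})\ge0$. Sorting $z$ in nondecreasing order therefore does not decrease $\Theta$. Together with the reduction to diagonal matrices, this gives $G_g(\mM)\le\Theta(x)$.

Second, if $z$ is nondecreasing, then
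\[
\partial_j\Theta(z)-\partial_{j'}\Theta(z)=-ae^{-z_j}+be^{-z_{j'}}\le0 .
\]
Every point $z=x+\theta(y-x)$ with $\theta\in[0,1]$ is nondecreasing. Summing by parts and using $\sum_j(y_j-x_j)=0$,
\[
\frac{d}{d\theta}\Theta(z)=\sum_{r=1}^{\ell-1}\big(\partial_r\Theta(z)-\partial_{r+1}\Theta(z)\big)\sum_{j\le r}(y_j-x_j)\ge0,
\]
because both factors in each term are nonpositive. Hence $G_g(\mM)\le\Theta(x)\le\Theta(y)$. \qed

\begin{thebibliography}{99}
\bibitem{AWL} A.~Agaskar, C.~Wang, and Y.~M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. In \emph{IEEE GlobalSIP}, 2014.
\bibitem{ACHLR} T.~Anderson, M.~Collins, J.~Haddock, J.~Lok, and E.~Rebrova. Beyond expectation: concentration inequalities for randomized iterative methods. arXiv:2511.20877, 2025.
\bibitem{BS} R.~B. Bapat and V.~S. Sunder. On majorization and Schur products. \emph{Linear Algebra Appl.}, 72, 1985.
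\bibitem{BBG} R.~Berthier, F.~Bach, and P.~Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. In \emph{NeurIPS}, 2020.
\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22, 2009.
\bibitem{Bu} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319, 2001.
\bibitem{DD} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem{Ed} A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9, 1988.
\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.}, 22, 2022.
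\bibitem{JSY} L.-L. Ji, J.~Sun, and J.-F. Yin. Residual-based Kaczmarz methods for tensor linear equations with t-product. arXiv:2606.06057, 2026.
\bibitem{JJL} Y.~Jiao, B.~Jin, and X.~Lu. Preasymptotic convergence of randomized Kaczmarz method. \emph{Inverse Problems}, 33, 2017.
\bibitem{KM} M.~E. Kilmer and C.~D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435, 2011.
\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.
\bibitem{LC} N.~Lee and J.~Choi. A spectrally damped tensor randomized Kaczmarz method for doubly noisy tensor systems. arXiv:2607.13552, 2026.
\bibitem{Ly} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES}, 98, 2003.
\bibitem{MM} A.~Ma and D.~Molitor. Randomized Kaczmarz for tensor linear systems. arXiv:2006.01246, 2020.
\bibitem{MP} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1, 1967.
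\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.
\bibitem{PP} G.~Pledger and F.~Proschan. Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem{Ru} H.~Rutishauser. Solution of eigenvalue problems with the LR-transformation. \emph{Nat. Bur. Standards Appl. Math. Ser.}, 49, 1958.
\bibitem{St} S.~Steinerberger. Randomized Kaczmarz converges along small singular vectors. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{TYZL} L.~Tang, Y.~Yu, Y.~Zhang, and H.~Li. Sketch-and-project methods for tensor linear systems. arXiv:2201.00667, 2022.
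\bibitem{Te} H.~Teicher. An inequality on Poisson probabilities. \emph{Ann. Math. Statist.}, 26, 1955.
\bibitem{WSHX} Y.~Wang, Y.~Sun, D.~Han, and J.~Xie. Linear convergence of Gearhart--Koshy accelerated Kaczmarz methods for tensor linear systems. arXiv:2604.05816, 2026.
\end{thebibliography}

\end{document}
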